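# On the Amount of Negative Momentum Needed for Minimax Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Negative momentum is a simple way to damp the rotation of gradient dynamics in games. With simultaneous updates and constant parameters, its best iteration complexity on strongly-convex strongly-concave games is $\Theta(\kappa^{3/2})$, and reaching it requires the momentum to tend to $-1$. We ask what is possible when the momentum must stay in a fixed interval $[a,b]\subset(-1,1)$, but both it and the step size may vary arbitrarily over time. We answer this for every interval. An explicit curve in the $(a,b)$-plane separates the intervals with complexity $\Theta(\kappa^2)$ from those with the optimal complexity $\Theta(\kappa)$. On the curve, the complexity is $\Theta(\kappa^{4/3})$ or $\Theta(\kappa^{4/3}\log\kappa)$, and we find the exact leading constant. The threshold is $-1/2$ for nonpositive momentum, and $1/3$ for a bound on the absolute value. The same curve decides whether simultaneous momentum can converge on all smooth convex-concave games. Our upper bounds are global, and our new lower bounds also cover adaptive and randomized parameter choices.

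## 1 Introduction

Generative adversarial networks, robust training and primal-dual methods all lead to problems of the form
$$\min_{\mathbf x}\max_{\mathbf y} f(\mathbf x,\mathbf y).$$
Gradient Descent Ascent (GDA) tends to circle around the solution of such a problem. On strongly-convex strongly-concave games with condition number $\kappa$, this costs it an iteration complexity of $\Theta(\kappa^2)$. Extra-gradient (EG) attains the optimal $\Theta(\kappa)$ (Korpelevich, 1976; Mokhtari et al., 2020).

Gidel et al. (2019) proposed to damp the rotation with a negative value of Polyak's (1964) momentum. Zhang and Wang (2021) determined how much this helps when the players move simultaneously: the best constant parameters give local complexity $\Theta(\kappa^{3/2})$. Zhang et al. (2021) obtained the same rate globally. More recently, Shugart et al. (2026) reached $\mathcal O(\kappa)$ by making the players alternate.

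The tuning behind the $\kappa^{3/2}$ rate is extreme, since its momentum tends to $-1$ as $\kappa$ grows. The same value is hidden in EG, which is exactly the momentum method with coefficients $0,-1,0,-1,\dots$. This raises a question:

> *If the parameters may vary over time, how negative does the momentum have to be?*

We show that there is a sharp threshold, and that it is far from $-1$. Suppose, for example, that the momentum is confined to $[-b,b]$.

- If $b<1/3$, no rule for choosing momenta and step sizes improves on GDA by more than a constant factor.
- If $b>1/3$, a periodic schedule attains the optimal complexity $\Theta(\kappa)$, globally and with simultaneous updates.

We locate the threshold for every interval $[a,b]$. This leads to a second question:

> *What happens exactly at the threshold?*

There the complexity is $\Theta(\kappa^{4/3})$ if $b\le0$ and $\Theta(\kappa^{4/3}\log\kappa)$ if $b>0$. Both are better than any constant tuning. Our upper and lower bounds agree even in the leading constant. The main difficulty is the lower bound, because an arbitrary schedule has no spectral radius to compute. We find a coordinate whose recursion contains no step size, and this reduces the problem to an inequality in two real variables.

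**Organization.** Section 2 defines momentum schedules and the threshold curve. Section 3 develops the lower-bound technique. Section 4 constructs matching schedules and states the main theorems. Sections 5–7 contain related work, examples and open questions. Full proofs are in the appendices.

## 2 Preliminaries

**Notation.** Vectors are bold and $\|\cdot\|$ is the Euclidean norm. We write $\Re$ and $\Im$ for real and imaginary parts, and $x\sim y$ when $x/y\to1$. We fix $-1<a\le b<1$ throughout. Asymptotic statements are for $\kappa\to\infty$. Constants such as $C$ may depend on $a$ and $b$, but not on $\kappa$, the dimension or the number of iterations.

**Table 1.** Best complexity of simultaneous momentum, omitting the factor $\log(1/\epsilon)$. The margin $\Delta$ is defined in (3).

| Parameter choice | Example | Complexity | Reference |
|---|---|---|---|
| Constant, tuned to $\kappa$ | $\beta\to-1$ | $\Theta(\kappa^{3/2})$ | Zhang and Wang (2021); Zhang et al. (2021) |
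| Any schedule, $\Delta>0$ | $\beta_t\in[-0.49,0]$ | $\Theta(\kappa^2)$ | Theorem 1 |
| Any schedule, $\Delta=0$, $b\le0$ | $\beta_t\in[-\frac12,0]$ | $\Theta(\kappa^{4/3})$ | Theorem 1 |
| Any schedule, $\Delta=0$, $b>0$ | $\beta_t\in[-\frac13,\frac13]$ | $\Theta(\kappa^{4/3}\log\kappa)$ | Theorem 1 |
| Any schedule, $\Delta<0$ | $\beta_t\in[-0.51,0]$ | $\Theta(\kappa)$ | Theorem 1 |

### 2.1 Variational Inequality Setting

Write $\mathbf z=(\mathbf x,\mathbf y)$ and $F=(\nabla_{\mathbf x}f,-\nabla_{\mathbf y}f)$. Solving an unconstrained convex-concave game means finding a zero $\mathbf z^*$ of $F$. We allow any field $F:\mathbb R^n\to\mathbb R^n$ with the following two properties.

**Assumption 1 (Strongly Monotone).** $\langle F(\mathbf z)-F(\mathbf z'),\mathbf z-\mathbf z'\rangle\ge\mu\|\mathbf z-\mathbf z'\|^2$ for all $\mathbf z,\mathbf z'$.

**Assumption 2 (Lipschitz).** $\|F(\mathbf z)-F(\mathbf z')\|\le L\|\mathbf z-\mathbf z'\|$ for all $\mathbf z,\mathbf z'$.

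The condition number is $\kappa=L/\mu$. After rescaling and translating, we take $L=1$, $\mu=1/\kappa$ and $\mathbf z^*=\mathbf 0$. The case $\mu=0$ covers smooth convex-concave games.

### 2.2 Momentum Schedules

**Definition 1.** An *$[a,b]$-schedule* is a sequence of momenta $\beta_t\in[a,b]$ and step sizes $\eta_t\in\mathbb R$. Starting from $\mathbf z_{-1}=\mathbf z_0$, it generates
$$\mathbf z_{t+1}=\mathbf z_t+\beta_t(\mathbf z_t-\mathbf z_{t-1})-\eta_tF(\mathbf z_t).\tag{1}$$

Step sizes may be zero, negative or unbounded. We study the best worst-case rate
$$\rho=\rho(a,b;\kappa)=\limsup_{T\to\infty}\Big(\inf_{\text{schedules}}\ \sup_{F,\ \mathbf z_0\ne\mathbf 0}\frac{\|\mathbf z_T\|}{\|\mathbf z_0\|}\Big)^{1/T},$$
where the schedule may depend on $\kappa$ and $T$. The iteration complexity is $1/(1-\rho)$.

The general lower bound for first-order methods (Azizian et al., 2020, Corollary 1) gives
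$$\rho\ge\frac{\kappa-1}{\kappa+1}.\tag{2}$$

### 2.3 The Margin of a Momentum Range

**Definition 2.** The *margin* of $[a,b]$ is
$$\Delta=\begin{cases}1+2a+ab,& b\le0,\\ 1+2a-b,& b>0.\end{cases}\tag{3}$$

Note that $\Delta\le0$ forces $a<0$. For $a<0$, define
$$(m_-,m_+)=\begin{cases}\Big(\dfrac{1+a}{1-ab},\ \dfrac{1+b}{1-ab}\Big),& b\le0,\\[2mm] \Big(1+\dfrac{a}{1-b},\ \dfrac1{1-b}\Big),& b>0,\end{cases}\qquad \delta_\pm=2m_\pm-1.$$
Direct substitution shows that $\delta_-$ has the sign of $\Delta$, that $\delta_+\ge\delta_-$ and $\delta_+>0$, and that
$$m_-=1+am_+,\qquad m_+=\begin{cases}1+bm_-,&b\le0,\\1+bm_+,&b>0.\end{cases}\tag{4}$$

**Remark 1.** Through the later momentum terms, a unit step at time $t$ causes a total displacement of $1+\beta_{t+1}+\beta_{t+1}\beta_{t+2}+\cdots$. When $\Delta\ge0$, the extreme values of this sum are $m_-$ and $m_+$. The threshold $\Delta=0$ is thus the point at which momentum can take back exactly half of a step.

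## 3 Momentum Schedules on a Rotating Game

All our new lower bounds come from one game with scalar players:
$$f(x,y)=\tfrac\mu2x^2+\omega xy-\tfrac\mu2y^2,\qquad\omega=\sqrt{1-\mu^2},\quad 0\le\mu<1.\tag{5}$$
In the coordinate $z=x-iy$, its field is $F(z)=\lambda z$ with $\lambda=\mu+i\omega$. It satisfies Assumptions 1 and 2. We start from any $z_0\neq0$.

Let $\tau=\mu/\omega$, and define the real-linear functional $\ell(\xi)=\Re\xi-\tau\Im\xi$. It satisfies $\ell(\lambda)=0$, $\ell(1)=1$ and $|\ell(\xi)|\le|\xi|/\omega$. Whenever $z_t\ne0$, put
$$\xi_t=\frac{z_{t+1}-z_t}{z_t},\qquad s_t=|\xi_t|,\qquad u_t=\ell(\xi_t),\qquad N_t=\frac{|z_{t+1}|^2}{|z_t|^2}.$$
Here $s_t$ is the relative length of the step, and $u_t$ is the part of it that $\eta_t$ cannot change.

**Lemma 1.** *We have $u_0=0$. If $z_t\ne0$, then*
$$|u_t|\le\frac{s_t}\omega,\qquad 1+u_t\le\frac{\sqrt{N_t}}\omega,\qquad |N_t-1|\le2s_t+s_t^2,\qquad N_t\ge1+2u_t+s_t^2-2\tau s_t.$$
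*If also $z_{t+1}\neq0$, then*
$$u_{t+1}=\beta_{t+1}\,\frac{u_t+s_t^2}{N_t}.\tag{6}$$

No step size appears in (6). As a first consequence, nonnegative momentum never improves on the rate of GDA.

**Corollary 1.** *If all $\beta_t\ge0$, then $|z_T|^2\ge(1-\mu^2)^T|z_0|^2$.*

For $a<0$, we look for a potential that cannot decrease quickly. Define
$$g(p)=\min\{ap,bp\},\qquad\psi(p)=\min\{\delta_-p,\delta_+p\},\qquad K=2m_++1.$$
The potential will be $|z_t|^2\big(1+u_t+\psi(u_t)+\chi(u_t)\big)$, where $\chi$ is a small correction.

**Lemma 2 (Certificate for All Schedules).** *Let $a<0$, $\Delta\ge0$ and $0\le r<1$. Let $\chi:\mathbb R\to\mathbb R$ be continuous and piecewise $C^1$, with*
$$\chi(0)=0,\qquad|\chi'|\le D\le\min\{1,\delta_+/2\},\qquad|\chi(u)-u\chi'(u)|\le\zeta.$$
*Put*
$$\Phi(u,s)=\psi(u+s^2)-\psi(u)+\chi\big(g(u+s^2)\big)-\chi(u)+r,$$
*and suppose that*
$$\Phi(u,s)\ge(2\tau+2\zeta+Kr/\omega)\,s+\zeta s^2\qquad\text{whenever }s\ge0,\ |u|\le s/\omega.\tag{7}$$
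*Then every $[a,b]$-schedule on the game (5) satisfies*
$$|z_T|^2\ge\frac{2\delta_+\omega^2}{K^2}(1-r)^{T-1}|z_0|^2\qquad\text{for all }T\ge1.$$

**Remark 2.** Corollary 1 and Lemma 2 hold trajectory by trajectory. They therefore apply when the parameters are random, chosen by line search, or chosen with full knowledge of the game.

## 4 The Threshold for Negative Momentum

When $\Delta>0$, the choice $\chi=0$ suffices in Lemma 2, because $\psi(u+s^2)-\psi(u)\ge\delta_-s^2$. When $\Delta=0$, this term vanishes for $u\ge0$, so some steps appear to be free. Such a step is paid for later, and the correction $\chi$ records the debt. The rate it certifies is
$$\bar r(\nu)=\begin{cases}\frac34(2+2b)^{1/3}\,\nu^{4/3},&b\le0,\\[1mm] \frac94\,2^{1/3}\ln(1/b)\,\nu^{4/3}/\ln(1/\nu),&b>0.\end{cases}$$

**Lemma 3.** *Let $\Delta=0$. For all small $\nu>0$ there are a number $r_\nu$ and a continuous, piecewise $C^1$ function $\chi_\nu$ with $\chi_\nu(0)=0$ such that*
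$$\chi_\nu\big(a(u+s^2)\big)-\chi_\nu(u)+r_\nu\ge2\nu\max\{s,s^2\}\qquad(u,s\ge0),\tag{8}$$
$$\chi_\nu(-w)-\chi_\nu(-bw)\le\delta_+w^2+r_\nu\qquad(w\ge0).\tag{9}$$
*As $\nu\to0$, they satisfy $r_\nu\sim\bar r(\nu)$, $\sup|\chi_\nu'|=o(1)$ and $\sup_u|\chi_\nu(u)-u\chi_\nu'(u)|=o(\nu)$.*

We now turn to upper bounds. Remark 1 suggests taking one step and then undoing as much of it as the range allows. For $a<0$, a period $k\ge2$ and $\eta>0$, consider the schedule
$$(\beta_t,\eta_t)=\begin{cases}(b,\ \eta),&t\equiv0\pmod k,\\(a,\ |a|\eta),&t\equiv1\pmod k,\\(b,\ 0),&\text{otherwise.}\end{cases}\tag{10}$$
Its behavior is governed by
$$S_k=a(1+b+\dots+b^{k-2}),\qquad c_k=ab^{k-1},\qquad m_k=\frac{1+S_k}{1-c_k}.$$
For a period starting at time $t=jk$, write
$$\mathbf w=\mathbf z_t,\qquad\mathbf e=b(\mathbf z_t-\mathbf z_{t-1}),\qquad\mathbf d=\mathbf z_{t+1}-\mathbf z_t.$$
A superscript $+$ refers to the next period.

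**Lemma 4 (Progress over One Period).** *Let Assumptions 1 and 2 hold with $\mu\ge0$, and write $m=m_k$, $c=c_k$. Suppose that $0<m<1$, that $|c|<q<1$, and that $qm^2<(1-m)^2$. Define the positive numbers*
$$B=\frac{(1-m)^2-qm^2}{q(1-q)},\qquad M=\frac{(1-m)^2-q^2m^2}{(1-q)^2},\qquad\sigma=\frac{B(q^2-c^2)}q.$$
*Under the schedule (10), the potential $W=\|\mathbf w+m\mathbf e\|^2+B\|\mathbf e\|^2$ satisfies*
$$W^+-W\le(2m-1+M\eta^2)\|\mathbf d\|^2-\sigma\|\mathbf e\|^2-2\eta\mu\big(m\|\mathbf w\|^2+(1-m)\|\mathbf w+\mathbf d\|^2\big).\tag{11}$$

These lemmas give our main result.

**Theorem 1 (Threshold for Negative Momentum).** *Fix $-1<a\le b<1$. Under Assumptions 1 and 2, as $\kappa\to\infty$:*

1. *If $\Delta>0$, then $1-\rho=\Theta(\kappa^{-2})$.*
2. *If $\Delta=0$ and $b\le0$, then $1-\rho\sim\frac38(2+2b)^{1/3}\,\kappa^{-4/3}$.*
3. *If $\Delta=0$ and $b>0$, then $1-\rho\sim\frac98\,2^{1/3}\ln(1/b)\,\kappa^{-4/3}/\ln\kappa$.*
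4. *If $\Delta<0$, then $1-\rho=\Theta(\kappa^{-1})$.*

*These rates are attained from every initial point by periodic schedules with $\beta_t\in\{a,b\}$ and $\eta_t\ge0$. In cases 1–3, the matching lower bounds hold for every trajectory on the single game (5).*

*Proof sketch.* For $\Delta>0$, condition (7) compares a cost $\delta_-s^2$ with a gain of about $2\mu s$. It therefore holds with $r=\mathcal O(\mu^2)$. For $\Delta=0$, Lemma 3 gives (7) with $r\sim\bar r(\mu)$.

In the other direction, $\Delta<0$ lets us choose $k$ with $m_k<1/2$. The first term of (11) is then negative for a step size independent of $\mu$.

For $\Delta=0$ we can only make $2m_k-1$ negligible compared with $\eta^2$. A period then gains about $2\eta\mu-M\eta^4$, which is of order $\mu^{4/3}$ at best. If $b\le0$, this is achieved with $k=2$. If $b>0$, then $2m_k-1$ is of order $b^k$, so the period must be logarithmic. Appendix B.1 has the full proof. ∎

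Since the schedules use only the endpoints, Theorem 1 also applies to any set of allowed momenta with minimum $a$ and maximum $b$. Without strong monotonicity, the same threshold separates convergence from failure.

**Theorem 2 (Convex-Concave Games).** *If $\Delta<0$, there is a periodic $[a,b]$-schedule with the following property. For every monotone $1$-Lipschitz field with a zero $\mathbf z^*$, the iterates converge to a zero, and*
$$\sum_{t\ge0}\|F(\mathbf z_t)\|^2\le C\|\mathbf z_0-\mathbf z^*\|^2.$$
*If $\Delta\ge0$, then on $f(x,y)=xy$ every $[a,b]$-schedule satisfies $\|\mathbf z_T\|\ge\|\mathbf z_0\|/C$ for all $T$.*

## 5 Related Works

The closest work is that of Zhang and Wang (2021). They connect constant momentum with Chebyshev iteration (Manteuffel, 1977), building on the spectral approach of Azizian et al. (2020). The global analysis of Zhang et al. (2021) also concerns constant parameters. For fixed $a=b$, the margin is $(1+b)^2$ or $1+b$, which is positive. The line of constant momenta thus approaches the threshold curve only at the corner $(-1,-1)$. This explains why a constant momentum must tend to $-1$ in order to accelerate.

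Other remedies go beyond the update (1). Gidel et al. (2019) and Shugart et al. (2026) use alternation, and the latter prove the $\mathcal O(\kappa)$ rate and convergence on convex-concave games. Lorraine et al. (2022) use complex momentum. Shugart and Altschuler (2025) obtain the optimal order with step sizes that are time-varying, sometimes negative, and different for the two players. They also show that shared step sizes fail on bilinear games, which is the case $a=b=0$ of Theorem 2.

Schedules have been studied for EG by Wu et al. (2026). For momentum in minimization, Goujaud et al. (2022) design cyclical step sizes, and Ma and Zhang (2026) prove a lower bound for predetermined schedules.

Some ingredients of our upper bounds are known. For $b=0$ and $k=2$, a period of (10) is a weighted average of a GDA step and an EG step. At $a=-1/2$ it is Heun's method, which Qin et al. (2020) applied to GANs. Its quartic growth on rotations is also behind the "4/3-CFL" condition in numerical analysis (see Burman et al., 2010). A related weight restriction of $1/2$ appears in the analysis of two-step Lookahead by Pethick et al. (2023). We claim no novelty for these two-stage methods.

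Shifting the iterate by a multiple of the last step, as in Lemma 4, is standard for momentum (Ghadimi et al., 2015). Lemma 2 is a dissipation inequality in the sense of Willems (1972). To our knowledge, the threshold curve, the lower bounds over all schedules in a range, and the exact optimal rates on the curve are new.

## 6 Examples

**Nonpositive momentum.** Take $b=0$ and $k=2$, so that $\Delta=1+2a$. On the game (5), one period multiplies $z$ by $1-\eta\lambda+|a|\eta^2\lambda^2$. The squared modulus of this factor is
$$1-2\eta\mu+\Delta\eta^2+a^2\eta^4+\mathcal O(\eta^3\mu+\eta^2\mu^2).$$
The largest stable step size has order $\mu$, $\mu^{1/3}$ or $1$, according to whether $\Delta$ is positive, zero or negative. Theorem 1 shows that no other schedule improves these exponents. For $a=-1/2$, no other schedule improves even the leading constant.

**Positive momentum can help.** The ranges $[-0.4,0]$ and $[0,0.4]$ both have complexity $\Theta(\kappa^2)$. Their union has $\Delta=-0.2$ and $m_3=0.44/1.064<1/2$. Repeating the momenta $(0.4,-0.4,0.4)$ with step sizes $(\eta,0.4\eta,0)$ therefore gives complexity $\Theta(\kappa)$, for a suitable constant $\eta$. More generally, any $a<0$ suffices once $b>\max\{0,1+2a\}$.

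## 7 Discussion

Simultaneous negative momentum can reach the optimal order with moderate coefficients, provided that they vary over time and that their range crosses an explicit curve. Short of that curve, no step-size rule makes up the difference.

Our results concern the last iterate of (1), with parameters shared by both players. They count iterations. In case 3 of Theorem 1, most iterations of our schedule have step size zero, and skipping the gradient evaluation there removes the logarithm from the number of gradient calls.

We leave two questions open. The first is the location of the threshold when the step size must be constant and only the momentum varies. The second is the complexity when $[a,b]$ moves with $\kappa$. Formally substituting $1+b=\kappa^{-1/2}$ into case 2 gives the exponent $3/2$ of Zhang and Wang (2021). This suggests a common formula near the corner $(-1,-1)$, but our estimates are not uniform there.

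## A Proofs for Section 3

### A.1 Proof of Lemma 2

Let $\Lambda_0(u)=u+\psi(u)=2\min\{m_-u,m_+u\}$ and $\Lambda=\Lambda_0+\chi$. Since $2m_-\ge1\ge D$, the function $\Lambda$ is nondecreasing. It also satisfies $|\Lambda(u)|\le K|u|$. Checking $p\ge0$ and $p\le0$ separately with (4) gives
$$2p+\Lambda_0(g(p))=\Lambda_0(p).\tag{12}$$

Put $V_t=|z_t|^2(1+\Lambda(u_t))$, so that $V_0=|z_0|^2$. Assume that $z_t\ne0$ and $V_t>0$. We will show that
$$|z_{t+1}|^2\ge\frac{2\delta_+\omega^2}{K^2}V_t\qquad\text{and}\qquad V_{t+1}\ge(1-r)V_t.\tag{13}$$
The first inequality gives $z_{t+1}\neq0$, so $V_{t+1}$ is defined. The lemma then follows by induction. We drop the index $t$ from $u$, $s$ and $N$.

**First inequality.** We have $\Lambda(u)\le\alpha u$, where $\alpha=2m_++D\operatorname{sgn}u$ lies in $[1+\delta_+/2,\,K]$. By Lemma 1 and the AM–GM inequality,
$$1+\Lambda(u)\le\alpha(1+u)-(\alpha-1)\le\frac{K\sqrt N}{\omega}-\frac{\delta_+}2\le\frac{K^2N}{2\delta_+\omega^2}.$$
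Multiplying by $|z_t|^2$ gives the claim.

**Second inequality.** Let $p=u+s^2$. By (6) and the monotonicity of $\Lambda$,
$$V_{t+1}/|z_t|^2\ge N+N\Lambda\big(g(p)/N\big).$$
For fixed $y$, the derivative of $N\mapsto N\Lambda(y/N)$ is $\chi(v)-v\chi'(v)$ at $v=y/N$, because $\Lambda_0$ is positively homogeneous. Hence $N\Lambda(y/N)\ge\Lambda(y)-\zeta|N-1|$. Lemma 1 now gives
$$V_{t+1}/|z_t|^2\ge1+2u+s^2+\Lambda(g(p))-(2\tau+2\zeta)s-\zeta s^2.$$
By (12),
$$2u+s^2+\Lambda_0(g(p))=\Lambda_0(p)-s^2=\Lambda_0(u)+\psi(p)-\psi(u).$$
Using (7), and then $Ks/\omega\ge K|u|\ge-\Lambda(u)$, we obtain
$$\begin{aligned}V_{t+1}/|z_t|^2&\ge1+\Lambda(u)-r+\Phi(u,s)-(2\tau+2\zeta)s-\zeta s^2\\&\ge1+\Lambda(u)-r+Krs/\omega\\&\ge(1-r)(1+\Lambda(u)).\end{aligned}$$
This proves (13). ∎

### A.2 Proofs for Other Results

**Proof of Lemma 1.** We have $\xi_0=-\eta_0\lambda$, so $u_0=0$. The first two inequalities follow by applying $|\ell(\cdot)|\le|\cdot|/\omega$ to $\xi_t$ and to $1+\xi_t$. The other two follow from
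$$N_t=1+2\Re\xi_t+s_t^2=1+2u_t+2\tau\Im\xi_t+s_t^2.$$
Finally, dividing the update (1) at time $t+1$ by $z_{t+1}$ gives
$$\xi_{t+1}=\beta_{t+1}\frac{\xi_t}{1+\xi_t}-\eta_{t+1}\lambda=\beta_{t+1}\frac{\xi_t+s_t^2}{N_t}-\eta_{t+1}\lambda.$$
Applying $\ell$ yields (6). ∎

**Proof of Corollary 1.** If $z_t\ne0$ and $u_t\ge0$, Lemma 1 gives $N_t\ge\omega^2>0$ and then $u_{t+1}\ge0$. Induct from $u_0=0$. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 1

**Lower bound for $\Delta>0$.** If $a\ge0$, use Corollary 1. If $a<0$, apply Lemma 2 with $\chi=0$, $\zeta=0$ and $r=2\mu^2/\delta_-$. Then
$$\Phi(u,s)\ge\delta_-s^2+r\ge2\sqrt2\,\mu s.$$
The right side of (7) is $(2+o(1))\mu s$, so (7) holds for small $\mu$. Thus $\rho^2\ge1-2\mu^2/\delta_-$.

**Lower bound for $\Delta=0$.** Here $\psi(p)=\delta_+\min\{p,0\}$. Fix $\theta\in(0,1)$, and use Lemma 3 to set
$$\nu=\mu/\theta^2,\qquad\chi=\theta\chi_\nu,\qquad r=r_\nu.$$
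Then $D=o(1)$, $\zeta=o(\mu)$ and $r=o(\mu)$. So for small $\mu$ the conditions on $\chi$ in Lemma 2 hold. The right side of (7) is at most $(2+o(1))\mu\max\{s,s^2\}$. Since $\theta\nu=\mu/\theta$, it suffices to prove, for small $\mu$ and $|u|\le s/\omega$, that
$$\Phi(u,s)\ge2\theta\nu\max\{s,s^2\}.\tag{14}$$

*Case $u\ge0$.* Both $\psi$ terms vanish, and $g(u+s^2)=a(u+s^2)$. Multiplying (8) by $\theta$ gives (14).

*Case $-s^2\le u<0$.* The $\psi$ terms contribute $\delta_+|u|$. Each $\chi$ term differs from its value at $u=0$ by at most $D|u|$. Hence
$$\Phi(u,s)\ge\Phi(0,s)+(\delta_+-2D)|u|\ge\Phi(0,s),$$
and the first case applies.

*Case $u=-w<-s^2$.* The $\psi$ terms contribute $\delta_+s^2$, and $g(u+s^2)=-bw+bs^2$. By (9) and $w\le s/\omega$, for small $\mu$,
$$\Phi(u,s)\ge\Big(\delta_+-D-\frac{\theta\delta_+}{\omega^2}\Big)s^2+(1-\theta)r\ge(1-\theta)\Big(\frac{\delta_+}2s^2+r\Big).$$
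The last expression is at least $(1-\theta)\max\{\sqrt{2\delta_+r}\,s,\ \delta_+s^2/2\}$. This implies (14), because $\nu=o(\sqrt r)$.

Lemma 2 now gives $\rho^2\ge1-r_\nu$, where $r_\nu\sim\theta^{-8/3}\bar r(\mu)$. Letting $\theta\uparrow1$ yields
$$1-\rho\le\big(\tfrac12+o(1)\big)\bar r(\mu),$$
which is the bound required in cases 2 and 3.

**Lower bound for $\Delta<0$.** This is (2).

**Upper bound for $\Delta>0$.** Use the constant parameters $\beta_t=b$ and $\eta_t=(1-b)\alpha$, with $\alpha>0$. Put $\mathbf v_t=\mathbf z_t-\mathbf z_{t-1}$ and $\tilde{\mathbf z}_t=\mathbf z_t+\frac b{1-b}\mathbf v_t$. Then
$$\tilde{\mathbf z}_{t+1}=\tilde{\mathbf z}_t-\alpha F(\mathbf z_t),\qquad\mathbf v_{t+1}=b\mathbf v_t-(1-b)\alpha F(\mathbf z_t).$$
Let $E_t=\|\tilde{\mathbf z}_t\|^2+\|\mathbf v_t\|^2$, which is within constant factors of $\|\mathbf z_t\|^2+\|\mathbf v_t\|^2$. Expanding the squares and using Young's inequality,
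$$\begin{aligned}E_{t+1}-E_t&\le-2\alpha\mu\|\mathbf z_t\|^2-(1-b^2)\|\mathbf v_t\|^2+C\alpha\|\mathbf z_t\|\|\mathbf v_t\|+C\alpha^2\|\mathbf z_t\|^2\\&\le-(2\alpha\mu-C'\alpha^2)\|\mathbf z_t\|^2-\tfrac{1-b^2}2\|\mathbf v_t\|^2.\end{aligned}$$
Taking $\alpha=\mu/C'$ gives $E_{t+1}\le(1-\Omega(\mu^2))E_t$.

**From periods to iterates.** The remaining cases use the schedule (10). Initially $W=\|\mathbf z_0\|^2$. By (16) and (17) below, every iterate of a period satisfies
$$\|\mathbf z_t-\mathbf w\|\le\|\mathbf d\|+\frac{\|\mathbf e\|+\eta\|\mathbf d\|}{1-|b|},\qquad\text{where}\quad\|\mathbf d\|\le\|\mathbf e\|+\eta\|\mathbf w\|.$$
In what follows, $\eta$ and $1/B$ are bounded as $\mu\to0$. Hence $\|\mathbf z_t\|^2=\mathcal O(W)$ throughout the period, uniformly in $k$. A bound $W^+\le(1-\varepsilon)W$ therefore implies
$$1-\rho\ge1-(1-\varepsilon)^{1/(2k)}\ge\varepsilon/(2k).$$

**Upper bound for $\Delta<0$.** We first find $k$ with $0<m_k<1/2$. If $b\le0$, take $k=2$, since $m_2=m_-\in(0,1/2)$.

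If $b>0$, then $m_k\to m_-<1/2$. Take the least $k\ge2$ with $m_k<1/2$. If $k=2$, then $1+S_k=1+a>0$. Otherwise $m_{k-1}\ge1/2$, and so
$$1+S_k=1+S_{k-1}+c_{k-1}\ge(1+c_{k-1})/2>0.$$
In both cases $m_k>0$.

Apply Lemma 4 with $q=(1+|c|)/2$ and $\eta^2=(1-2m)/(2M)$. These choices do not depend on $\mu$. We obtain
$$W^+\le W-(\tfrac12-m)\|\mathbf d\|^2-\sigma\|\mathbf e\|^2-2m\eta\mu\|\mathbf w\|^2.\tag{15}$$
Since $W\le2\|\mathbf w\|^2+(2+B)\|\mathbf e\|^2$, this gives $W^+\le(1-\Omega(\mu))W$.

**Upper bound for $\Delta=0$.** Choose the period as follows.

- If $b\le0$, take $k=2$. Then $m=1/2$, and $c$ equals $c_*:=ab=-b/(2+b)$.
- If $b>0$, take the least $k\ge2$ with $b^{k-1}\le\mu^{2/3}/\ln(1/\mu)$. Then $c\to c_*:=0$. Since $a=-(1-b)/2$, we have
$$k\sim\frac{2\ln(1/\mu)}{3\ln(1/b)},\qquad2m-1=\frac{(1+a)b^{k-1}}{1-c}=o(\mu^{2/3}).$$

Fix $q\in(c_*,1)$, and put
$$M_q=\frac{1+q}{4(1-q)},\qquad\eta=\Big(\frac\mu{2M_q}\Big)^{1/3}.$$
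Lemma 4 applies for small $\mu$. As $\mu\to0$, we have $M\to M_q$, while $B$ and $\sigma$ tend to positive limits. Young's inequality gives
$$\begin{aligned}\|\mathbf w+\mathbf d\|^2&\ge(1-\eta)\|\mathbf w\|^2-\|\mathbf d\|^2/\eta,\\ \|\mathbf d\|^2&\le(1+\eta)\eta^2\|\mathbf w\|^2+(1+1/\eta)\|\mathbf e\|^2,\\ W&\le(1+\eta)\|\mathbf w\|^2+\mathcal O(1/\eta)\|\mathbf e\|^2.\end{aligned}$$
Insert the first bound into (11). The coefficient of $\|\mathbf d\|^2$ is then at most $2m-1+M\eta^2+2\mu=(1+o(1))M_q\eta^2$. The second bound and the identity $M_q\eta^4=\eta\mu/2$ give
$$W^+-W\le-\big(\tfrac32-o(1)\big)\eta\mu\|\mathbf w\|^2-\big(\sigma-\mathcal O(\eta)\big)\|\mathbf e\|^2.$$
By the third bound, $W^+\le\big(1-(\frac32-o(1))\eta\mu\big)W$. Hence
$$1-\rho\ge(1-o(1))\frac{3\,\mu^{4/3}}{4k\,(2M_q)^{1/3}}.$$
Finally let $q\downarrow c_*$. Then $1/(2M_q)$ tends to $2+2b$ if $b\le0$, and to $2$ if $b>0$. Substituting the value of $k$ gives $1-\rho\ge(\frac12-o(1))\bar r(\mu)$, which matches the lower bound. ∎

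### B.2 Proofs for Other Results

**Proof of Lemma 3.** We drop the subscript $\nu$.

*Case $b\le0$.* Here $|a|=1/(2+b)$ and $\delta_+=1+b$. Let
$$\gamma=\Big(\frac{\nu^2}{2\delta_+}\Big)^{1/3},\qquad r=\tfrac32\delta_+\gamma^2=\bar r(\nu),$$
so that $\frac43\gamma r=\nu^2$. For $w\ge0$, define
$$\chi(w)=\gamma w,\qquad\chi(-w)=\frac{\gamma w}{|a|}+\frac13\min\Big\{\frac{\gamma w}{|a|},\,r\Big\}.$$
Then $|\chi'|=\mathcal O(\gamma)$ and $|\chi(u)-u\chi'(u)|\le r/3=o(\nu)$.

The left side of (8) is at least
$$\min\big\{\tfrac43\gamma s^2+r,\ \ \gamma s^2+\tfrac43r\big\}.$$
Both expressions are at least $2\nu s$ by AM–GM. Both are also at least $\gamma s^2\ge2\nu s^2$ for small $\nu$. This proves (8).

For (9), note that $-bw\ge0$, so
$$\chi(-w)-\chi(-bw)\le2\delta_+\gamma w+\frac r3\le\delta_+w^2+\delta_+\gamma^2+\frac r3=\delta_+w^2+r.$$

*Case $b>0$.* Here $|a|=(1-b)/2$ and $\delta_+=(1+b)/(1-b)$. Let
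$$\gamma=\Big(\frac{\nu^2}2\Big)^{1/3},\qquad s_*=\frac{\sqrt\gamma}{\ln^2(1/\nu)},\qquad r=\frac{3\gamma^2\ln(1/b)}{\ln(1+s_*^2/\gamma^2)}.$$
The denominator of $r$ is asymptotic to $\frac23\ln(1/\nu)$, so $r\sim\bar r(\nu)$. For $y\ge0$, define
$$H(y)=\begin{cases}y^2,&y\le\gamma,\\2\gamma y-\gamma^2,&y\ge\gamma,\end{cases}\qquad J(y)=\min\Big\{3\gamma^2,\ \frac{r\ln(1+y/\gamma^2)}{\ln(1/b)}\Big\}.$$
For $w\ge0$, set
$$\chi(w)=0,\qquad\chi(-w)=H\Big(\frac w{1-b}\Big)+J\Big(\frac w{|a|}\Big).$$
Then $|\chi'|=\mathcal O(\gamma+r/\gamma^2)=o(1)$. Also $|H-yH'|\le\gamma^2$, and $0\le J-yJ'\le3\gamma^2$ because $J$ is concave and nondecreasing with $J(0)=0$. Thus $|\chi(u)-u\chi'(u)|\le4\gamma^2=o(\nu)$.

Since $H$ and $J$ are nondecreasing, the left side of (8) is at least $H(s^2/2)+J(s^2)+r$.

- If $s\le s_*$, this is at least $r$. For small $\nu$ we have $s_*\le1$ and $r\ge2\nu s_*$, because $r$ has order $\gamma^2/\ln(1/\nu)$ and $\nu s_*$ has order $\gamma^2/\ln^2(1/\nu)$.
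- If $s\ge s_*$, then $J(s^2)=3\gamma^2$ and $H(s^2/2)\ge\gamma s^2-\gamma^2$. The sum is at least $\gamma s^2+2\gamma^2$, which is at least $2\nu\max\{s,s^2\}$ for small $\nu$.

This proves (8). Finally, $H'(y)\le2y$ gives $H(y)-H(by)\le(1-b^2)y^2$. The inequality $(1+y)/(1+by)\le1/b$ gives $J(y)-J(by)\le r$. Since $(1-b^2)/(1-b)^2=\delta_+$, these two bounds yield (9). ∎

**Proof of Lemma 4.** Put $\mathbf h=\mathbf d+\eta F(\mathbf w+\mathbf d)$. The successive displacements in one period are
$$\mathbf d=\mathbf e-\eta F(\mathbf w),\qquad a\mathbf h,\quad ab\,\mathbf h,\quad\dots,\quad ab^{k-2}\mathbf h.\tag{16}$$
Since $\mathbf h=\mathbf e+\eta\big(F(\mathbf w+\mathbf d)-F(\mathbf w)\big)$, Assumption 2 gives
$$\|\mathbf h\|\le\|\mathbf e\|+\eta\|\mathbf d\|,\qquad\text{and so}\qquad\|\mathbf h\|^2\le\frac{\|\mathbf e\|^2}q+\frac{\eta^2\|\mathbf d\|^2}{1-q}.\tag{17}$$

By (16), $\mathbf w^+=\mathbf w+\mathbf d+S_k\mathbf h$ and $\mathbf e^+=c\mathbf h$. As $S_k+mc=m-1$, we have
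$$\mathbf w^++m\mathbf e^+=\mathbf w+\mathbf d-(1-m)\mathbf h.$$
Expand $W^+$ and $W$. In the cross terms, substitute $\mathbf h=\mathbf d+\eta F(\mathbf w+\mathbf d)$ and $\mathbf e=\mathbf d+\eta F(\mathbf w)$. The terms in $\langle\mathbf w,\mathbf d\rangle$ cancel, which leaves
$$\begin{aligned}W^+-W={}&(2m-1)\|\mathbf d\|^2+\big((1-m)^2+Bc^2\big)\|\mathbf h\|^2-(m^2+B)\|\mathbf e\|^2\\&-2\eta\big[m\langle\mathbf w,F(\mathbf w)\rangle+(1-m)\langle\mathbf w+\mathbf d,F(\mathbf w+\mathbf d)\rangle\big].\end{aligned}$$
The definitions of $B$, $\sigma$ and $M$ give
$$(1-m)^2+Bc^2=q(m^2+B-\sigma)\le q(m^2+B)=(1-q)M.$$
By (17), the term in $\|\mathbf h\|^2$ is therefore at most $(m^2+B-\sigma)\|\mathbf e\|^2+M\eta^2\|\mathbf d\|^2$. Applying Assumption 1 to the bracket proves (11). ∎

**Proof of Theorem 2.** Suppose that $\Delta\ge0$. The game $xy$ is (5) with $\mu=0$. If $a\ge0$, apply Corollary 1. If $a<0$, apply Lemma 2 with $\chi=0$ and $r=\zeta=0$. Condition (7) holds because $\tau=0$ and $\psi$ is nondecreasing.

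Suppose that $\Delta<0$, and use the schedule that led to (15). That inequality is valid for $\mu=0$, with the origin placed at any zero of $F$. Summing it over the periods $j$ gives
$$\sum_j\big(\|\mathbf d_j\|^2+\|\mathbf e_j\|^2\big)\le C\|\mathbf z_0-\mathbf z^*\|^2.$$
We have $\eta F(\mathbf w_j)=\mathbf e_j-\mathbf d_j$. By (16) and (17), each of the $k$ iterates of period $j$ lies within $C(\|\mathbf d_j\|+\|\mathbf e_j\|)$ of $\mathbf w_j$. Assumption 2 then gives the bound on $\sum_t\|F(\mathbf z_t)\|^2$.

Because $W$ is nonincreasing, the sequence $\mathbf w_j$ is bounded and has a cluster point $\bar{\mathbf z}$. By continuity, $F(\bar{\mathbf z})=\mathbf 0$. Now place the origin at $\bar{\mathbf z}$. Then $W$ is nonincreasing and tends to zero along a subsequence, so $W\to0$. Hence $\mathbf z_t\to\bar{\mathbf z}$. ∎
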